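# EXACT MINIMAX RISK OF ONE-SIDED ESTIMATORS OF DERIVATIVES OF A DENSITY, AND THE COST OF DIFFERENTIATING THEM

Claude

*Autonomous unpublished manuscript*

Call an estimator one-sided if its value at $x$ does not depend on the positions of the observations to the left of $x$. The kernel estimators of Singh (1977) are of this kind. For integers $0\le p<r$ and densities with $\int (f^{(r)})^2\le L^2$, where $r$ and $L$ are known, we find the exact asymptotic minimax mean integrated squared error for $f^{(p)}$ among all one-sided estimators. It is determined by a single polynomial of degree $p$. We then show that if a one-sided estimator attains this risk and $p<p+k<r$, its $k$th derivative misses the minimax *rate* for $f^{(p+k)}$. If the first constant may be exceeded by $\delta$, the least possible constant for the derivative is asymptotic to an explicit multiple of $\delta^{1-2k}$ as $\delta\to0$.

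*Key words and phrases.* Derivatives of a density, one-sided kernels, exact minimax constant, causal filtering.

## 1. Introduction

Bhattacharya (1967) and Schuster (1969) estimated the derivatives of a density $f$ by differentiating an estimator of $f$. Singh (1977) questioned the intuition that a good estimator of $f$ must have good derivatives, and estimated $f^{(p)}$ directly. His evidence was a comparison of sufficient conditions. Later work favours the intuition he doubted: Efromovich (1998) found one estimator of a signal that is asymptotically minimax together with its derivatives.

Singh's estimators have a further feature. Their kernels vanish outside $(0,1)$, so the estimate at $x$ is computed from the observations to the right of $x$. We ask how well $f^{(p)}$ can be estimated by any rule with this property, and whether the best such rules can be differentiated.

Both questions are answered for integrated squared error over a Sobolev ball. Theorem 3.4 gives the exact minimax constant and shows that Singh's kernels come arbitrarily close to it. For derivatives the restriction is expensive. To match Pinsker's two-sided bound one needs about $87.5$ times as many observations when $(p,r)=(1,2)$, and about $2990$ times as many when $(p,r)=(2,3)$.

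Theorem 3.5 and its corollary show that Singh's doubt is justified for one-sided estimators. *No one-sided estimator, linear or not, can have the best constant for one derivative and, after differentiation, the best rate for a higher derivative of order less than $r$.* The theorem also gives the exact speed at which the second constant diverges as the first approaches its minimum.

Throughout, $X_1,\dots,X_n$ are independent with density $f$. The norm and inner product of $L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$; a subscript $+$ restricts them to $(0,\infty)$. The $L_2$ Sobolev space of order $k$ on $(0,\infty)$ is $W^k$. We write $\tilde K(s)=\int K(y)e^{-sy}dy$, and *in integrals with respect to $\omega$ it is understood that $s=i\omega$*.

The Hardy space of the right half-plane is $\mathcal H^2$. It consists of the transforms of functions in $L_2(0,\infty)$, and the product of two of its members has integral zero along the imaginary axis. Unimportant constants are denoted by $c$.

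## 2. Known results

Fix integers $0\le p<r$. Let $\mathcal K$ be the class of bounded Borel functions $K$ that vanish outside $(0,1)$ and satisfy $\int y^jK(y)\,dy/j!=1_{\{j=p\}}$ for $0\le j<r$. Singh's estimator with bandwidth $h$ is

$$\hat f^{(p)}(x)=(nh^{p+1})^{-1}\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big),\qquad K\in\mathcal K. \tag{2.0}$$

THEOREM 2.1 (Singh (1977), Corollary 3.3.2). *If $f$ is bounded, $\|f^{(r)}\|<\infty$ and $h=n^{-1/(2r)}$, then*

$$\sup_xE\big(\hat f^{(p)}(x)-f^{(p)}(x)\big)^2=O(n^{-(2r-2p-1)/(2r)}).$$

We keep this smoothness condition and integrate the error. Let $\mathcal F$ be the set of densities on $\mathbb R$ with $f^{(r-1)}$ locally absolutely continuous and $\|f^{(r)}\|\le L$. Put

$$R_p(g)=\sup_{f\in\mathcal F}E_f\|g-f^{(p)}\|^2,\qquad 
\Pi_n(B)=\frac{2r+1}{2p+1}\,L^{\frac{2(2p+1)}{2r+1}}\Big(\frac Bn\Big)^{\frac{2(r-p)}{2r+1}}. \tag{2.1}$$

For unrestricted estimators the benchmark is the bound of Pinsker (1980), which here is $\Pi_n(B^\circ)$ with

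$$B^\circ=\frac{r-p}{\pi(2r+1)(r+p+1)}. \tag{2.2}$$

It is attained by the two-sided kernel whose transform is $\pm(i\omega)^p(1-|\omega|^{r-p})_+$. For its sharpness in estimating a density, see Golubev (1992) and Schipper (1996). This kernel is band-limited, and the derivatives of the resulting estimator have the optimal rates. In the Gaussian signal model more is known.

THEOREM 2.2 (Efromovich (1998)). *Over a Sobolev ball and under integrated squared error, there is a data-driven estimator that is asymptotically sharp minimax simultaneously for the function and its derivatives.*

The counterpart of one-sided estimation for signals is causal filtering. Chow, Khasminskii and Liptser (1997) track a smooth signal and its derivatives at the optimal rates. Seeber and Haimovich (2026) treat optimal causal differentiation under deterministic noise. For a known signal spectrum, the error of Wiener's causal filter was computed by Yovits and Jackson (1955) and Snyders (1972). The kernel $K_*$ below is formally that filter for a least favourable spectrum, in the spirit of Poor (1980). Kargin, Hajar, Malik and Hassibi (2024) describe a nonrational minimax filter by a finite-dimensional fixed point, for Wasserstein uncertainty in discrete time.

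When the signal itself is the target, the identity of Duncan (1970) turns the causal minimax risk into a channel capacity (No and Weissman (2014)). The case $p=0$ of Theorem 3.4 is therefore a density version of classical water-filling, and no novelty is claimed for it. That identity does not apply to a derivative. We know of no earlier form of Theorem 3.4 for $p\ge1$, or of Theorem 3.5 for any $p$. None of the results quoted in this section is used in the proofs.

## 3. One-sided estimators of $f^{(p)}$, exact risks and the effect of differentiation

An estimator $g$ is *one-sided* if $g(x)$ is a jointly Borel function of $x,\max(X_1,x),\dots,\max(X_n,x)$. It may depend on $n$, $r$ and $L$. Derivatives of $g$ are weak derivatives, and the loss is infinite when they are not square integrable.

From now on a *kernel* is a real Borel function $K\in L_2(\mathbb R)$ vanishing on $(-\infty,0]$. Its bias is measured by

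$$\beta(K)=\operatorname*{ess\,sup}_\omega\ |\omega|^{-r}\,|(i\omega)^p-\tilde K(i\omega)|.$$

For a real monic polynomial $Q$ of degree $p$, put

$$P(\omega)=|Q(i\omega)|^2,\qquad \Lambda(\omega)=\log^+\frac{P(\omega)}{\omega^{2r}},\qquad 
\Phi(s)=\exp\Big\{\frac1{2\pi}\int\frac{\Lambda(t)}{s-it}\,dt\Big\}. \tag{3.0}$$

The function $\Lambda$ is even, integrable and of compact support. Let $m_j=(2\pi)^{-1}\int\omega^{2j}\Lambda\,d\omega$. For large $|s|$,

$$\Phi(s)=\exp\Big\{\sum_{j\ge0}(-1)^jm_js^{-2j-1}\Big\}=1+c_1s^{-1}+c_2s^{-2}+\cdots, \tag{3.1}$$

where the $c_j$ depend on $Q$.

**THEOREM 3.1.** *Exactly one such $Q$ satisfies*

$$Q(s)=s^p+c_1s^{p-1}+\dots+c_p. \tag{3.2}$$

*For this $Q$ put*

$$B=\frac1{2\pi}\int\big(P(\omega)-\omega^{2r}\big)_+d\omega,\qquad C=\frac{2r+1}{2p+1}B,\qquad \kappa=c_{p+1}. \tag{3.3}$$

*Then $H(s)=s^p-Q(s)/\Phi(s)$ is the transform of a bounded kernel $K_*$ with $K_*(0+)=\kappa$ and $\beta(K_*)=1$. For every kernel $K$,*

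$$J(K):=\|K\|^2+B\beta(K)^2\ \ge\ J(K_*)=C. \tag{3.4}$$

PROOF. *Existence.* For $p=0$ take $Q=1$. Otherwise consider the polynomials $s^p+q_1s^{p-1}+\dots+q_p$ with $|q_j|\le R^j$, where $R^{r-p}>p+1$. They satisfy $|Q(i\omega)|\le(p+1)\max(R,|\omega|)^p$. With $a=((p+1)R^p)^{1/r}$ this gives

$$\Lambda(\omega)\le2r\log^+(a/|\omega|),\qquad 0\le m_j\le(2r/\pi)a^{2j+1}. \tag{3.5}$$

By (3.1), $|c_j|\le(cra)^j$ for $j\le p$, where $c$ depends only on $p$. Since $p<r$, we have $cra\le R$ for large $R$. The map $(q_j)\mapsto(c_j)$ then sends the box into itself, and it is continuous by dominated convergence. Brouwer's theorem gives a solution of (3.2). Fix any solution.

*Regularity.* Let $r-\nu$ be the order of vanishing of $Q$ at $0$, so that $1\le\nu\le r$. The function $\Lambda(\omega)-\nu\log(1+\omega^{-2})$ is Lipschitz, and both it and its derivative are square integrable. Its inverse Fourier transform therefore remains in $L_2$ after multiplication by $1+|y|$. Let $\Psi$ be the Laplace transform of the restriction of this inverse transform to $(0,\infty)$. Then $\Psi$ is bounded and continuous on $\operatorname{Re}s\ge0$, $\Psi'\in\mathcal H^2$, and

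$$\Phi(s)=(1+1/s)^\nu e^{\Psi(s)}.$$

Consequently

$$M(s):=\frac{Q(s)}{s^r\Phi(s)}=\frac{Q(s)s^{\nu-r}}{(1+s)^\nu}\,e^{-\Psi(s)}$$

is continuous on the closed half-plane and vanishes at infinity, and $M,M'\in\mathcal H^2$.

Put $S=e^\Lambda-1$. By Poisson's formula, $|\Phi(i\omega)|^2=1+S(\omega)$, so $|M(i\omega)|^2=\min(1,P/\omega^{2r})$. The maximum principle gives

$$|M(s)|\le1\ \text{ for }\operatorname{Re}s\ge0,\qquad |M(i\omega)|=1\ \text{ where }S(\omega)>0. \tag{3.6}$$

Also $B=(2\pi)^{-1}\int\omega^{2r}S\,d\omega>0$.

The function $H=s^p-s^rM$ is bounded on bounded subsets of the half-plane. By (3.2) it has an expansion $\kappa/s+O(s^{-2})$ at infinity. Hence $H=\tilde K_*$ for a kernel $K_*$, and $\beta(K_*)=1$ by (3.6). Since $H-\kappa/(1+s)$ is integrable on the axis, we may take $K_*(y)-\kappa e^{-y}1_{\{y>0\}}$ to be bounded and continuous on $\mathbb R$. Thus $K_*(0+)=\kappa$.

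*Orthogonality.* We claim that if $\Delta$ and $\Delta/s^r$ both belong to $\mathcal H^2$, then

$$\int\overline H\,\Delta\,d\omega=\int S\,\overline{s^rM}\,\Delta\,d\omega. \tag{3.7}$$

Both integrals converge, since $\omega^{2r}S$ is bounded. On the axis, $\overline H-S\,\overline{s^rM}$ equals

$$A(s)=(-s)^p-Q(-s)\Phi(s).$$

For large $|s|$, (3.1) gives $\Phi(s)\Phi(-s)=1$, so $A(s)=H(-s)=O(1/s)$. Hence $A(s)s^r(1+s)^{-r}$ belongs to $\mathcal H^2$. So does $(1+s)^r\Delta/s^r$. Their product $A\Delta$ has integral zero, which is (3.7).

*Optimality.* Let $\beta(K)<\infty$ and $\Delta=\tilde K-H$. On the axis $\Delta/s^r$ is bounded and square integrable. It is the $L_2$ limit of $\Delta/(s+\eta)^r$ as $\eta\downarrow0$, and so lies in $\mathcal H^2$. By (3.6) and (3.7),

$$J(K)\ge\frac1{2\pi}\int\big(|H+\Delta|^2+S|s^rM-\Delta|^2\big)d\omega\ge J(K_*)+\|K-K_*\|^2. \tag{3.8}$$

For the kernel $t^{p+1}K_*(ty)$, the value of $J$ is $t^{2p+1}\|K_*\|^2+t^{2p-2r}B$. This is least at $t=1$, so $(2p+1)\|K_*\|^2=2(r-p)B$ and $J(K_*)=C$.

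*Uniqueness.* By (3.8), $K_*$ is the unique minimizer of $\|K\|$ subject to $\beta(K)\le1$, a problem that does not involve $Q$. For large $\omega$ we have $P(\omega)=|(i\omega)^p-\tilde K_*(i\omega)|^2$. This determines $P$, hence $\Phi$, hence $Q$. □

The failure of differentiation comes from the next fact.

**THEOREM 3.2.** *For all $0\le p<r$, the kernel $K_*$ jumps at the origin; that is, $\kappa\ne0$.*

PROOF. Suppose $\kappa=0$. Then $W(s)=sH(s)$ is analytic and vanishes at infinity. Since $M'\in\mathcal H^2$, both $W$ and $W'$ lie in $\mathcal H^2$. Thus $W=\tilde w$, and $W'$ is the transform of $-yw(y)$. Here $w\ne0$, because the zero kernel has $\beta=\infty$. Put

$$\Delta=(p+1)W-sW'=s^r\{s^2M'+(r-p)sM\}.$$

The first expression shows that $\Delta=O(1/s)$ at infinity. The second then shows that $\Delta$ and $\Delta/s^r$ are in $\mathcal H^2$, so (3.7) applies.

On the axis $\operatorname{Re}(\overline H\Delta)=\operatorname{Re}(\overline WW')$. The left side of (3.7) therefore has real part

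$$-2\pi\int_0^\infty y\,w(y)^2dy<0.$$

The right side has real part $-\int S\,\omega^{2r+2}\operatorname{Re}(\overline MM')\,d\omega$. For almost every $\omega$, $2\operatorname{Re}(\overline MM')$ is the derivative of $|M(t+i\omega)|^2$ at $t=0+$. By (3.6) this is nonpositive where $S>0$. So the right side has nonnegative real part, a contradiction. □

The lower bounds use a dual form of (3.4). Write $\ell(v)=(-1)^pv^{(p)}(0)$.

**LEMMA 3.1.** *For every $\eta>0$ there are real $\varphi,b\in C_c^\infty(\mathbb R)$, with $\int\varphi=0$ and $\|\varphi^{(r)}\|^2<B$, such that $v=\varphi*b$ satisfies*

$$2\ell(v)-\|v\|_+^2-\|b\|^2>C-\eta,\qquad \|v-K_*\|_+<\eta.$$

PROOF. Let $\mathcal V$ be the space of real functions whose Fourier transforms lie in $C_c^\infty(\mathbb R\setminus\{0\})$. On $\mathcal V$ put

$$N(v)=\frac1{2\pi}\int|\omega|^r|\tilde v|\,d\omega,\qquad D(v)=2\ell(v)-\|v\|_+^2-N(v)^2/B,$$

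and let $C'=\sup D$. Since $\ell(v)=(2\pi)^{-1}\int\overline{s^p}\,\tilde v\,d\omega$ and $\beta(K_*)=1$, we have $\ell(v)\le\langle K_*,v\rangle+N(v)$. Therefore

$$D(v)\le C-\|v-K_*\|_+^2. \tag{3.9}$$

By homogeneity, $\ell(v)^2\le C'(\|v\|_+^2+N(v)^2/B)$. Apply the Hahn–Banach theorem in the real space $L_2(0,\infty)\oplus L_1(\mathbb R;\mathbb C)$. It gives a kernel $K$ and a bounded function $\zeta$ with $\|K\|^2+B\|\zeta\|_\infty^2\le C'$ and

$$\ell(v)=\langle K,v\rangle+\frac1{2\pi}\operatorname{Re}\int\overline\zeta\,|\omega|^r\tilde v\,d\omega,\qquad v\in\mathcal V.$$

By symmetrizing we may assume $\zeta(-\omega)=\overline{\zeta(\omega)}$. Then $s^p-\tilde K=\zeta|\omega|^r$ almost everywhere, so $C\le J(K)\le C'$. Together with (3.9), this shows that some nonzero $v\in\mathcal V$ has $D(v)$ as near to $C$, and $\|v-K_*\|_+$ as small, as we wish.

To factor $v$, take an even $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $1$ on the support of $\tilde v$, and set

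$$\tilde\varphi=t\chi|\omega|^{-r/2}(|\tilde v|^2+\epsilon)^{1/4},\qquad 
\tilde b=t^{-1}|\omega|^{r/2}\,\tilde v\,(|\tilde v|^2+\epsilon)^{-1/4}.$$

Then $\varphi*b=v$. As $\epsilon\downarrow0$, $\|\varphi^{(r)}\|^2\to t^2N(v)$ and $\|b\|^2\to N(v)/t^2$. Choose $t^2$ slightly below $B/N(v)$, and then $\epsilon$ small.

Finally, $b$ and a primitive of $\varphi$ are Schwartz functions. Approximate both in the Schwartz topology by functions of compact support. □

From now on

$$h=\big(B/(nL^2)\big)^{1/(2r+1)},\qquad\text{so that}\qquad \Pi_n(B)=C/(nh^{2p+1}). \tag{3.10}$$

The next proof is a van Trees argument; see Gill and Levit (1995) for its use in bounds of Pinsker type. One-sidedness allows the score to be altered to the left of $x$. We use this freedom to write part of the score as a $k$th derivative in $x$.

**THEOREM 3.3.** *Every sequence $g_n$ of one-sided estimators satisfies*

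$$\liminf_n\ nh^{2p+1}R_p(g_n)\ge C. \tag{3.11}$$

*Moreover, if $1\le k\le r-p$, $\lambda>0$ and $\psi\in W^k$ is real, then*

$$\begin{aligned}
\liminf_n\ &nh^{2p+1}\{R_p(g_n)+\lambda h^{2k}R_{p+k}(g_n^{(k)})\}\\
&\ge C+2\langle K_*,\psi^{(k)}\rangle_+-\|\psi^{(k)}\|_+^2-\lambda^{-1}\|\psi\|_+^2 .
\end{aligned} \tag{3.12}$$

PROOF. We prove (3.12). The same argument gives (3.11) if we take $\psi=u_1=0$ and omit every term containing $\lambda$. The risks may be assumed finite.

*Reduction.* Take $\varphi,b,v$ from Lemma 3.1. Let $u_0,u_1\in C_c^\infty(\mathbb R)$ be such that $u=u_0+u_1^{(k)}$ has integral zero and agrees with $v$ on $(0,\infty)$. We shall show that

$$\text{lhs of (3.12)}\ \ge\ \frac{\ell(v)^2}{\|b\|^2+\|u_0\|^2+\lambda^{-1}\|u_1\|^2}. \tag{3.13}$$

To see that this suffices, assume by density that $\psi$ is smooth on $[0,\infty)$ with bounded support. Put $u_1=\psi$ and $u_0=v-\psi^{(k)}$ on $(0,\infty)$. Both extend smoothly to the left with arbitrarily small $L_2$ norm there. Adding a long, low bump on the left makes $\int u_0=0$ at arbitrarily small further cost. Since $x^2/y\ge2x-y$ for $y>0$, (3.13) gives the lower bound

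$$2\ell(v)-\|b\|^2-\|v-\psi^{(k)}\|_+^2-\lambda^{-1}\|\psi\|_+^2.$$

Lemma 3.1 now yields (3.12).

*The prior.* Let $[-A,A]$ contain the supports of $\varphi,b,u_0,u_1$, and fix $\eta\in(0,1)$. Put $L_0^2=L^2\|\varphi^{(r)}\|^2/B$ and choose $L_0<L_1<L_2<L$. Dilating a smooth density that equals $1-\eta$ on $[0,1]$ gives a density $f_0$ with

$$f_0=\rho:=(1-\eta)/T\ \text{ on }[0,T],\qquad\|f_0^{(r)}\|\le L-L_2.$$

Let $z_j=jh^2$ run through the lattice points in $[Ah,T-Ah]$, and set

$$f_\theta(y)=f_0(y)+(\rho/n)^{1/2}\sum_j\theta_j\,\varphi\big((y-z_j)/h\big).$$

The $\theta_j$ are independent with an even density $\mu$ that is the square of a $C_c^\infty$ function. We require $\mu$ to have variance at most $1$ and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do.

Uniformly on the support of the prior, $|f_\theta-f_0|=O(n^{-1/2}h^{-1})=o(1)$. Hence for large $n$ each $f_\theta$ is a density, and $f_\theta\le2f_0$.

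Consider the quadratic form $q(\theta)=\|(f_\theta-f_0)^{(r)}\|^2$. Its matrix has at most $T/h^2$ rows, each with $O(1/h)$ nonzero entries. By (3.10) these entries are $O(h^2)$, and the diagonal entries equal $\rho L_0^2h^2$. It follows that

$$Eq\le L_0^2,\qquad \operatorname{Var}q=O(h),\qquad|\nabla q|^2\le chq.$$

Let $\xi(\theta)\in[0,1]$ be a fixed smooth function of $q(\theta)$, equal to $1$ for $q\le L_1^2$ and to $0$ for $q\ge L_2^2$. Then $E\xi\to1$ and $|\nabla\xi|=O(h^{1/2})$. Both $\xi$ and $\nabla\xi$ vanish unless $f_\theta\in\mathcal F$.

*The score.* Take $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and $\int\chi\ge(1-\eta)T$. The estimates below are uniform for $x$ near its support. Let $\partial$ denote differentiation in $\theta$ along the vector

$$d_j=h^{1/2}b\big((z_j-x)/h\big),$$

for which $|d|^2\to\|b\|^2$. With $\sigma=(\rho/(nh))^{1/2}$ and $t_j=(z_j-x)/h$,

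$$\partial f_\theta(y)=\sigma v_x\big((y-x)/h\big),\qquad v_x(t)=h\sum_jb(t_j)\varphi(t-t_j).$$

The function $v_x$ is a Riemann sum for $v$. It has integral zero and support in $[-2A,2A]$, and it tends uniformly to $v$ together with each derivative.

For bounded $w$ supported in $[-2A,2A]$, define

$$Z_w(x)=\sigma\sum_{i=1}^n\Big\{\frac{w((X_i-x)/h)}{f_\theta(X_i)}-h\int w\Big\}.$$

Then $E_\theta Z_w(x)=0$ and $E_\theta Z_w(x)^2\le(1+o(1))\|w\|^2$.

For almost every $x$, $g_n(x)$ is square integrable under $f_0$, and hence under every $f_\theta$. Its mean is a polynomial in $\theta$, and $\partial E_\theta g_n(x)=E_\theta[g_n(x)Z_{v_x}(x)]$.

Now $u-v$ vanishes on $(0,\infty)$ and has integral zero. So $Z_{u-v}(x)$ has conditional mean zero given $\max(X_1,x),\dots,\max(X_n,x)$. Because $g_n$ is one-sided,

$$\partial E_\theta g_n(x)=E_\theta[g_n(x)Z_{u+v_x-v}(x)].$$

Put $e=g_n-f_\theta^{(p)}$ and $Y(x)=\sum_jd_j\mu'(\theta_j)/\mu(\theta_j)$. The integral over $\theta$ of $\partial\{\xi\cdot E_\theta e(x)\cdot\prod_j\mu(\theta_j)\}$ is zero. With $E$ denoting the joint expectation, this says

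$$\sigma h^{-p}v_x^{(p)}(0)\,E\xi=E\Big[e(x)\big\{\xi Z_{u+v_x-v}(x)+\xi Y(x)+\partial\xi\big\}\Big]. \tag{3.14}$$

*Integration in $x$.* We have $Z_{u_1^{(k)}}=(-h)^k(d/dx)^kZ_{u_1}$. By Leibniz's rule,

$$\chi Z_{u_1^{(k)}}=(-h)^k(\chi Z_{u_1})^{(k)}+\Omega,\qquad E\|\Omega\|^2=O(h^2).$$

Multiply (3.14) by $\chi(x)$ and integrate. After $k$ integrations by parts the right side becomes

$$E\langle e,\Xi_0\rangle+E\langle h^ke^{(k)},\Xi_1\rangle,$$

where

$$\Xi_0=\xi\chi(Z_{u_0+v_x-v}+Y)+\xi\Omega+\chi\,\partial\xi,\qquad\Xi_1=\xi\chi Z_{u_1}.$$

The variables $Z_w(x)$ are uncorrelated with $Y(x)$, and $EY(x)^2\le(1+\eta)|d|^2$. Hence

$$E\|\Xi_0\|^2\le\{\|u_0\|^2+(1+\eta)\|b\|^2\}\|\chi\|^2+o(1),\qquad 
E\|\Xi_1\|^2\le\|u_1\|^2\|\chi\|^2+o(1).$$

Both $\Xi_0$ and $\Xi_1$ vanish unless $f_\theta\in\mathcal F$. The Cauchy–Schwarz inequality therefore gives

$$\frac{\rho\,(\ell(v)^2+o(1))}{nh^{2p+1}}\Big(\int\chi\Big)^2
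\le\{R_p(g_n)+\lambda h^{2k}R_{p+k}(g_n^{(k)})\}\{E\|\Xi_0\|^2+\lambda^{-1}E\|\Xi_1\|^2\}.$$

Finally, $\rho(\int\chi)^2/\|\chi\|^2\ge(1-\eta)^2$. Letting $n\to\infty$ and then $\eta\to0$ proves (3.13). □

For a kernel $K$ define the one-sided estimator

$$g_K(x)=(-1)^p(nh^{p+1})^{-1}\sum_{i=1}^nK\big((X_i-x)/h\big).$$

**THEOREM 3.4.** *Let $B$ be given by* (3.3). *As $n\to\infty$,*

$$\inf_{g\ \text{one-sided}}R_p(g)\ \sim\ R_p(g_{K_*})\ \sim\ \Pi_n(B). \tag{3.15}$$

*For each $\eta>0$ there is a $K\in\mathcal K$ for which the estimator* (2.0), *with bandwidth a fixed multiple of $h$, has risk at most $(1+\eta)\Pi_n(B)$.*

PROOF. The integrated variance of $g_K$ is at most $\|K\|^2/(nh^{2p+1})$. By Plancherel's theorem its integrated squared bias is at most $L^2h^{2(r-p)}\beta(K)^2$. Thus, for every $n$,

$$nh^{2p+1}R_p(g_K)\le J(K). \tag{3.16}$$

Together with (3.4) and (3.11), this proves (3.15).

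For the last assertion write $M=\tilde G$. As distributions on $\mathbb R$, $G^{(r)}=\delta_0^{(p)}-K_*$. Hence $G\in W^r$, and its derivatives of order at most $r$ are bounded on $(0,\infty)$. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $G_T(y)=\chi(y/T)G(y)$. Then

$$G_T^{(r)}=\delta_0^{(p)}-K_T,$$

where $K_T$ is bounded and vanishes outside $(0,T)$. By Leibniz's rule, $K_T\to K_*$ in $L_2$ as $T\to\infty$.

On the axis, $\tilde G_T$ is the convolution of the bounded, uniformly continuous function $M$ with an approximate identity. It therefore tends uniformly to $M$. Since $s^p-\tilde K_T=s^r\tilde G_T$, we get $\beta(K_T)\to1$ and $J(K_T)\to C$.

Expanding the same identity at $s=0$ shows that $(-1)^pT^{p+1}K_T(T\,\cdot)$ belongs to $\mathcal K$. With this kernel and bandwidth $Th$, the estimator (2.0) is $g_{K_T}$. □

By (2.1), matching Pinsker's bound with a one-sided estimator takes asymptotically $B/B^\circ$ times as many observations. The next two remarks evaluate $B$.

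REMARK 3.4.1. For $p=0$ we have $Q=1$, $B=2r/(\pi(2r+1))$ and $\kappa=C=2r/\pi$. For $p=1$ or $2$, let $\tau$ be the unique positive root of

$$(r-p)\tau=p\int_\tau^\infty\frac{dt}{1+t^{2p}},$$

and put $a=(1+\tau^{-2p})^{1/(2r-2p)}$. Then

$$B=\frac1\pi\Big(\frac{2r}{2r+1}a^{2r+1}-\frac{2p}{2p+1}a^{2p+1}\Big). \tag{3.17}$$

Indeed, (3.2) gives $Q=s+m_0$ or $Q=s^2+m_0s+m_0^2/2$. In both cases $P=\omega^{2p}+\gamma^{2p}$ with $\gamma=m_0/\sqrt p$. Let $a$ be the positive root of $P=\omega^{2r}$, and let $\tau=a/\gamma$. Integration by parts gives

$$\pi m_0=2(r-p)a+2p\gamma\int_0^\tau\frac{dt}{1+t^{2p}}.$$

For these two values of $p$ we also have $2p\gamma\int_0^\infty(1+t^{2p})^{-1}dt=\pi m_0$. This yields the equation for $\tau$, and (3.3) then gives (3.17). For $(p,r)=(1,2),(1,3),(2,3)$, the ratio $B/B^\circ$ is about $87.5$, $169$ and $2990$ respectively.

REMARK 3.4.2. For fixed $p\ge1$ and $r\to\infty$,

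$$\frac B{B^\circ}\sim\frac{\pi}{(p!)^2}\Big(\frac{2r}\pi\Big)^{2p+1}. \tag{3.18}$$

For large $r$ we may take $R=r^2$ in the existence proof. Then $a\to1$ in (3.5), so $m_j=O(r)$ and $m_0\le(1+o(1))2r/\pi$. Since $\int_{-1}^1\log|\omega-z|\,d\omega\ge-2$ for every complex $z$, also $m_0\ge2(r-p)/\pi$.

Hence $c_j\sim(2r/\pi)^j/j!$, and $P\sim c_p^2$ uniformly on $[-2,2]$. The integrand in (3.3) vanishes outside $[-a,a]$, so $B\sim c_p^2/\pi$. As $B^\circ\sim1/(2\pi r)$, (3.18) follows.

We now turn to differentiation. Fix $1\le k\le r-p$. For $\delta>0$, let $\Gamma(\delta)$ be the infimum of

$$\limsup_n\ nh^{2(p+k)+1}R_{p+k}(g_n^{(k)})$$

over all sequences of one-sided estimators satisfying

$$\limsup_n\ nh^{2p+1}R_p(g_n)\le C+\delta. \tag{3.19}$$

**THEOREM 3.5.** *For $0\le p<r$ and $1\le k\le r-p$,*

$$\lim_{\delta\downarrow0}\ \delta^{2k-1}\Gamma(\delta)=(2k-1)^{2k-1}\Big(\frac{\kappa^2}{2k\sin(\pi/(2k))}\Big)^{2k}>0. \tag{3.20}$$

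*The same holds if $\Gamma$ is defined with the lower limit of the risk of $g_n^{(k)}$.*

PROOF. Positivity is Theorem 3.2. Put $\alpha=1/\sin(\pi/(2k))$. We use an extremal function familiar from Kolmogorov-type inequalities on the half-line (see Kalyabin (2004)).

Let $F$ be the Butterworth polynomial of degree $k$. It is real, has its zeros in $\operatorname{Re}s<0$, and satisfies $F(0)=1$ and $F(s)F(-s)=1+(-1)^ks^{2k}$. Define $U$ on $(0,\infty)$ by $\tilde U=(1-1/F)/s$. It is a combination of decaying exponentials, with

$$U+(-1)^kU^{(2k)}=0,\qquad U(0)=1,\qquad U^{(j)}(0)=0\quad(1\le j<k).$$

Its integral is

$$\int_0^\infty U=F'(0)=\sum_{j=1}^k\sin\frac{(2j-1)\pi}{2k}=\alpha.$$

Multiplying the differential equation by $1-U$ and integrating by parts gives $\|U\|_+^2+\|U^{(k)}\|_+^2=\alpha$. Plancherel's theorem then gives

$$\|U^{(k)}\|_+^2=\frac1{2\pi}\int\frac{\omega^{2k-2}}{1+\omega^{2k}}\,d\omega=\frac\alpha{2k},\qquad\|U\|_+^2=\frac{(2k-1)\alpha}{2k}. \tag{3.21}$$

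*Lower bound.* In (3.12) take $\lambda=\epsilon^{2k}$ and

$$\psi(y)=(-1)^{k+1}\kappa\epsilon^kU^{(k)}(y/\epsilon),\qquad\text{so that}\qquad\psi^{(k)}(y)=\kappa U(y/\epsilon).$$

Since $K_*$ is bounded and $K_*(0+)=\kappa$, the right side of (3.12) is $C+\epsilon\kappa^2\alpha+o(\epsilon)$ as $\epsilon\downarrow0$. Every sequence satisfying (3.19) therefore has

$$\liminf_n\ nh^{2(p+k)+1}R_{p+k}(g_n^{(k)})\ge\epsilon^{-2k}\{\epsilon\kappa^2\alpha+o(\epsilon)-\delta\}. \tag{3.22}$$

The remainder depends neither on $\delta$ nor on the sequence. The choice $\epsilon=2k\delta/((2k-1)\kappa^2\alpha)$ gives the lower bound in (3.20).

*Upper bound.* We can approximate $U$ in $W^k$ by smooth functions $V$ on $[0,\infty)$ that have bounded support, equal $1$ near $0$, and satisfy

$$\int_0^\infty y^jV(y)\,dy=0,\qquad0\le j\le r.$$

The boundary values of $U$ permit the first two requirements. For the moments, choose $w_0,\dots,w_r\in C_c^\infty(1,2)$ with $\int y^iw_j=1_{\{i=j\}}$. The functions $T^{-j-1}w_j(y/T)$ have the same moments of order at most $r$, and their $W^k$ norms tend to zero as $T\to\infty$. They correct the moments at arbitrarily small cost.

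Fix such a $V$. Let $K_\epsilon$ be the convolution of $K_*$ with $-\epsilon^{-1}V'(\cdot/\epsilon)\in C_c^\infty(0,\infty)$. It is a kernel, smooth on $\mathbb R$, with

$$\tilde K_\epsilon(s)=H(s)\{1-\epsilon s\tilde V(\epsilon s)\}.$$

On the axis $|H(s)|\le c|s|^{p-1}$ and $|s\tilde V(s)|\le c|s|^{r-p+1}$. Hence

$$\beta(K_\epsilon)\le1+O(\epsilon^{r-p+1})=1+o(\epsilon).$$

The function $|\omega H(i\omega)|$ is bounded and tends to $|\kappa|$ as $|\omega|\to\infty$. A change of variable and dominated convergence give

$$\frac{\|K_\epsilon\|^2-\|K_*\|^2}{\epsilon}\ \to\ \frac{\kappa^2}{2\pi}\int\frac{|1-s\tilde V|^2-1}{\omega^2}\,d\omega
=\kappa^2\|V\|_+^2+\frac{\kappa^2}\pi\operatorname{Re}\int\frac{\tilde V}s\,d\omega.$$

The last integral is zero, because $\tilde V(s)/s$ is entire and is $O(|s|^{-2})$ in the right half-plane. By (3.16), uniformly in $n$,

$$nh^{2p+1}R_p(g_{K_\epsilon})\le C+\epsilon\kappa^2\|V\|_+^2+o(\epsilon). \tag{3.23}$$

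The same change of variable gives $\epsilon^{2k-1}\|K_\epsilon^{(k)}\|^2\to\kappa^2\|V^{(k)}\|_+^2$. The bias of $g_{K_\epsilon}^{(k)}$ is governed by

$$\sup_\omega|\omega|^{k-r}\,|(i\omega)^p-\tilde K_\epsilon(i\omega)|.$$

This stays bounded as $\epsilon\downarrow0$. For $|\omega|\le1$ use the bound on $\beta(K_\epsilon)$, and for $|\omega|>1$ use $|\tilde K_\epsilon|\le c$ and $p+k\le r$. The argument for (3.16) now gives, uniformly in $n$,

$$nh^{2(p+k)+1}R_{p+k}(g_{K_\epsilon}^{(k)})\le\epsilon^{1-2k}\{\kappa^2\|V^{(k)}\|_+^2+o(1)\}. \tag{3.24}$$

Fix $\eta\in(0,1)$ and take $\epsilon=(1-\eta)\delta/(\kappa^2\|V\|_+^2)$. By (3.23), condition (3.19) holds for small $\delta$. Apply (3.24) and then let $\eta\downarrow0$, to obtain

$$\limsup_{\delta\downarrow0}\ \delta^{2k-1}\Gamma(\delta)\le\kappa^{4k}\,\|V\|_+^{4k-2}\,\|V^{(k)}\|_+^2.$$

Letting $V\to U$ and using (3.21) completes the proof. □

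**COROLLARY 3.5.1.** *Let $0\le p<p+k<r$. If the one-sided estimators $g_n$ satisfy $R_p(g_n)\sim\Pi_n(B)$, then*

$$\frac{R_{p+k}(g_n^{(k)})}{\inf_{g\ \text{one-sided}}R_{p+k}(g)}\ \longrightarrow\ \infty.$$

PROOF. Condition (3.19) holds for every $\delta>0$. By Theorem 3.5, $nh^{2(p+k)+1}R_{p+k}(g_n^{(k)})\to\infty$. Theorem 3.4, with $p+k$ in place of $p$, shows that the denominator is of order $(nh^{2(p+k)+1})^{-1}$. □

Thus Theorem 2.2 has no analogue for one-sided density estimators, even if only the optimal rate is demanded of the derivative. For a single differentiation, (3.20) reads $\Gamma(\delta)\sim\kappa^4/(4\delta)$. For the pair $f,f'$ this is $4r^4/(\pi^4\delta)$.

## 4. Some final remarks

The divergence in Corollary 3.5.1 is unavoidable, but it can be arbitrarily slow. The bounds (3.23) and (3.24) are uniform in $n$. So any sequence $\epsilon_n\downarrow0$ gives an asymptotically minimax one-sided estimator whose $k$th derivative misses the rate by a factor $O(\epsilon_n^{1-2k})$.

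By reflection, all the results hold for estimators that use the positions of the observations to the left of $x$ only. This is the information available in a life test, when the density of the failure times, or its slope, must be reported at the current time while the surviving items are still on test.

The estimators constructed here use $r$ and $L$, and we have not considered adaptation. The function $\Gamma(\delta)$ has been determined only asymptotically as $\delta\to0$. Exact one-sided constants for the uniform mean square error of Theorem 2.1 are not obtained here.
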